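# A strongly convergent Halpern-type forward-backward method for monotone inclusion and fixed point problems, with matching complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be $\alpha$-inverse strongly monotone, $B$ maximal monotone and $S$ nonexpansive on a real Hilbert space. Suppose that a zero of $A+B$ which is fixed by $S$ lies within distance $D$ of a given anchor. An inertial Halpern-type forward-backward algorithm with one correction vector is introduced. It converges strongly to the common solution nearest to the anchor, with explicit residual bounds at every iterate. Let $\varepsilon_S$ and $\varepsilon_T$ be tolerances for the fixed point residual and for the forward-backward residual with step $2\alpha$. As they tend to zero while remaining comparable, suitable parameters meet both with

$$\frac{(1+o(1))D^2}{\varepsilon_S(\varepsilon_S+\varepsilon_T)}\ \text{ evaluations of }S\quad\text{and}\quad\frac{(1+o(1))D^2}{\varepsilon_T(\varepsilon_S+\varepsilon_T)}\ \text{ forward-backward steps.}$$

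In the worst case in $\ell^2$, no deterministic or randomized method can lower either leading term, even if it knows the other operator completely.

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15, 68Q25.

**Keywords:** Monotone, nonexpansive, Halpern iteration, strong convergence, oracle complexity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $F(V)$ is the fixed point set of a mapping $V$. A mapping is *nonexpansive* if it is $1$-Lipschitz. For $\alpha>0$, a mapping $A:H\to H$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ism) if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in H).$$

Given such an $A$, a maximal monotone operator $B$ and a nonexpansive $S:H\to H$, we consider the problem

$$\text{find } x\in\Omega:=F(S)\cap(A+B)^{-1}0. \tag{1.1}$$

The forward-backward mapping $T_\lambda=(I+\lambda B)^{-1}(I-\lambda A)$ of Lions and Mercier [14] and Passty [17] turns the inclusion into a second fixed point equation. Takahashi, Takahashi and Toyoda [19] combined it with the anchoring of Halpern [8] to solve (1.1) with strong convergence.

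In 2021, Adamu, Deepho, Ibrahim and Abubakar [1] proposed the inertial scheme

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ z_n=\gamma_nw_n+(1-\gamma_n)T_{\lambda_n}w_n,\\ y_n=s_nw_n+(1-s_n)T_{\lambda_n}z_n,\\ x_{n+1}=\tau_nu+\sigma_nw_n+\mu_nSy_n,\end{cases}\tag{1.2}$$

where $\tau_n+\sigma_n+\mu_n=1$. Their main result [1, Theorem 3.6] asserts strong convergence to a point of $\Omega$ under conditions on the parameters. The last step of its proof needs the inertial term to be $o(\tau_n)$. Although inertia is introduced there for speed, no rate is obtained.

For a single mapping, the best possible rate is known.

**Theorem 1.1** (Wittmann [20], Lieder [13]). *Let $V:H\to H$ be nonexpansive with $F(V)\ne\emptyset$. Let $x_1=u$ and $x_{n+1}=(u+nVx_n)/(n+1)$. Then $x_n\to P_{F(V)}u$ strongly, and*

$$\|x_n-Vx_n\|\le \frac{2\operatorname{dist}(u,F(V))}{n}.$$

The order $1/n$ had been obtained by Sabach and Shtern [18]. Park and Ryu [16] proved that, in high dimension, no deterministic method improves the bound of Theorem 1.1. Recent refinements for one mapping include [4, 9].

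For two mappings, Leuştean and Pinto [12] obtained residuals of order $n^{-1/2}$ for the alternating Halpern–Mann iteration of Dinis and Pinto [7]. To our knowledge, it has not been decided whether this loss of a square root is necessary, and no method for (1.1) has been shown to be optimal.

We address both questions. Put $T:=T_{2\alpha}$, and call $x$ an *$(\varepsilon_S,\varepsilon_T)$-solution* if

$$\|x-Sx\|\le\varepsilon_S,\qquad\|x-Tx\|\le\varepsilon_T .$$

By Lemma 2.1, the second residual dominates $\|x-T_\lambda x\|$ for every step size allowed in [1]. For $D\ge\operatorname{dist}(u,\Omega)$ and positive tolerances, define

$$K_S=\frac{D^2}{\varepsilon_S(\varepsilon_S+\varepsilon_T)},\qquad K_T=\frac{D^2}{\varepsilon_T(\varepsilon_S+\varepsilon_T)}.\tag{1.3}$$

Under the operator hypotheses of [1], we prove the following.

1. A new inertial Halpern-type algorithm converges strongly to $P_\Omega u$, with explicit bounds on both residuals (Theorem 3.8).
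2. For small comparable tolerances, it finds an $(\varepsilon_S,\varepsilon_T)$-solution with $(1+o(1))K_S$ evaluations of $S$ and $(1+o(1))K_T$ evaluations of $T$. For arbitrary tolerances in $(0,D]$, a variant attains both counts up to an absolute factor (Corollary 3.9).
3. In the worst case in $\ell^2$, every method needs at least $K_S-1$ evaluations of $S$ and at least $K_T-1$ evaluations of $A$ (Theorem 3.10).

**Remark 1.2.** Applying the optimal method of Theorem 1.1 to a convex combination of $S$ and $T$ does not give these counts. By Theorem 3.10(c), any method that evaluates $S$ and $A$ only at common points needs at least $K_S+K_T-1$ evaluations of each. For equal tolerances, this is asymptotically twice our cost.

## 2. Preliminaries

A mapping $V$ is nonexpansive if and only if, for all $x$ and $y$,

$$\|r\|^2\le2\langle r,x-y\rangle,\qquad\text{where } r=(I-V)x-(I-V)y.\tag{2.1}$$

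In that case $I-V$ is $2$-Lipschitz. The first lemma collects standard facts.

**Lemma 2.1.** *Let $A$ be $\alpha$-ism, $B$ maximal monotone and $0<\lambda\le2\alpha$.*

(i) *$T_\lambda$ is nonexpansive and $F(T_\lambda)=(A+B)^{-1}0$. For $p$ in this set,*

$$\|T_\lambda x-p\|^2\le\|x-p\|^2-\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-T_\lambda x\|^2.$$

(ii) $\|x-T_\lambda x\|\le\|x-Tx\|\le\frac{2\alpha}\lambda\|x-T_\lambda x\|$.

*Proof.* For (i), see [2, Chapters 4 and 26]. For (ii), put $r=x-T_\lambda x$, $r'=x-Tx$ and $k=2\alpha/\lambda$. Monotonicity of $B$ gives $\langle r'-kr,r'-r\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|r'\|-k\|r\|)(\|r'\|-\|r\|)\le0$. □

Part (i) of the next lemma is the known potential inequality for Halpern's iteration [6, 13, 16]. We include its proof for completeness.

**Lemma 2.2.** *Let $\Phi$ be nonexpansive on a real Hilbert space. Let $\xi_{n+1}=(\xi_1+n\Phi\xi_n)/(n+1)$ be its Halpern sequence, and put $r_n=\xi_n-\Phi\xi_n$.*

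(i) $(n-1)\|r_n\|^2\le2\langle r_n,\xi_1-\xi_n\rangle$.

(ii) *If $\xi^*\in F(\Phi)$, then*

$$\|r_n\|\le\frac{2\|\xi_1-\xi^*\|}n,\qquad\|\xi_n-\xi^*\|^2-\|\Phi\xi_n-\xi^*\|^2\le\frac{\|\xi_1-\xi^*\|^2}n .$$

(iii) *Suppose $\xi_1'=\xi_1$ and $\xi'_{n+1}=(\xi_1+n\zeta_n)/(n+1)$, where $\|\zeta_n-\Phi\xi'_n\|\le d_n$. Then $\|\xi_n'-\xi_n\|\le\frac1n\sum_{k<n}kd_k$.*

*Proof.* We have

$$\xi_{n+1}-\xi_n=\frac{\xi_1-\xi_{n+1}}n-r_n=\frac{\xi_1-\xi_n-nr_n}{n+1}.$$

By (2.1), $\|r_{n+1}-r_n\|^2\le2\langle r_{n+1}-r_n,\xi_{n+1}-\xi_n\rangle$. Pair $r_{n+1}$ with the first expression above and $r_n$ with the second, and multiply by $n(n+1)$. This shows that

$$n(n-1)\|r_n\|^2-2n\langle r_n,\xi_1-\xi_n\rangle$$

is nonincreasing. It vanishes at $n=1$, so (i) holds. Hence

$$0\le\|\xi_n-\xi^*\|^2-\|\Phi\xi_n-\xi^*\|^2=2\langle r_n,\xi_n-\xi^*\rangle-\|r_n\|^2\le2\|r_n\|\|\xi_1-\xi^*\|-n\|r_n\|^2,$$

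which gives both parts of (ii). For (iii), sum the inequalities $(n+1)\|\xi'_{n+1}-\xi_{n+1}\|\le n\|\xi_n'-\xi_n\|+nd_n$. □

## 3. Main results

**Assumption 3.1.** $A:H\to H$ is $\alpha$-ism, $B$ is maximal monotone, $S:H\to H$ is nonexpansive, and $\Omega\ne\emptyset$. The anchor $u\in H$ satisfies $\operatorname{dist}(u,\Omega)\le D$.

**Assumption 3.2.** Integers $0<q<m$ and a number $\delta\in(0,1]$ are fixed. The numbers $\eta_n\ge0$ satisfy $\frac1n\sum_{k<n}k\eta_k\to0$.

The last condition holds if $n\eta_n\to0$ or if $\sum\eta_n<\infty$. Put

$$\theta=\frac qm,\qquad L=1+\delta,\qquad W=\frac6\delta,\qquad R=(1-\theta)S+\theta T.$$

Let $t_j=j\theta-\lfloor j\theta\rfloor$, so that $t_0=t_m=0$. For $0\le j<m$, the difference $c_j=t_{j+1}-t_j$ equals $\theta$ or $\theta-1$. Define

$$U_j=\begin{cases}S,&c_j=\theta,\\ T,&c_j=\theta-1,\end{cases}\qquad a_j=\frac{W-c_jt_{j+1}}{LW-t_{j+1}^2},\qquad b_j=\frac{t_{j+1}-Lc_j}{LW-t_{j+1}^2}.$$

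Among the $U_j$, the mapping $S$ occurs $m-q$ times and $T$ occurs $q$ times. Therefore

$$\sum_jc_j=0,\qquad\sum_jc_j^2=m\theta(1-\theta)\ge\frac12.\tag{3.1}$$

Here and below, sums over $j$ run from $0$ to $m-1$.

**Algorithm 3.3.** *Corrected inertial Halpern-type forward-backward algorithm.*

**Step 0.** Set $x_0=x_1=u$, $v_1=0$ and $n=1$.

**Step 1.** Take any $\alpha_n\ge0$ with $\alpha_n\|x_n-x_{n-1}\|\le\eta_n$, and put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2.** Starting from $(y_0,z_0)=(w_n,v_n)$, compute for $j=0,\dots,m-1$

$$e_j=y_j-U_jy_j-c_jz_j,\qquad y_{j+1}=y_j-a_je_j,\qquad z_{j+1}=z_j-b_je_j.\tag{3.2}$$

**Step 3.** Put

$$x_{n+1}=\frac{u+ny_m}{n+1},\qquad v_{n+1}=\frac{nz_m}{n+1}.$$

Increase $n$ by one and return to Step 1.

**Remark 3.4.** Computing $x_n$ takes $(m-q)(n-1)$ evaluations of $S$ and $q(n-1)$ evaluations of $T$. It does not require knowledge of $D$.

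The correction is motivated by the identity

$$x-U_jx=(x-Rx)+c_j(Tx-Sx).\tag{3.3}$$

The last term averages to zero over a cycle, but it makes an alternating method oscillate. The vector $z_j$ estimates $Tx-Sx$ and removes this term. Corrections of this kind appear in aggregated gradient and control variate methods [3, 10], and randomized variance reduction is combined with anchoring in [5].

The coefficients above are designed to make a whole cycle nonexpansive while allowing almost full steps, since $a_j\to1$ as $\delta\to0$. The extrapolation in Step 1 is retained from [1]. It is optional and is not the source of the gain.

Define $\Phi:H\times H\to H\times H$ by $\Phi(y_0,z_0)=(y_m,z_m)$, using (3.2). Put

$$Q_j(y,z)=L\|y\|^2-2t_j\langle y,z\rangle+W\|z\|^2.$$

We give $H\times H$ the Hilbert norm $|(y,z)|=(L\|y\|^2+W\|z\|^2)^{1/2}$, so that $Q_0=Q_m=|\cdot|^2$. Assumptions 3.1 and 3.2 are in force in the next three lemmas.

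**Lemma 3.5.** *We have $0<a_j\le1$ and $|b_j|\le2/W$. Let $y,z,e,h\in H$, and suppose that $r=e-h+c_jz$ satisfies $\|r\|^2\le2\langle r,y\rangle$. Then*

$$\begin{aligned}Q_{j+1}(y-a_je,z-b_je)\le{}&Q_j(y,z)-c_j^2\|z\|^2-\|e-h\|^2\\&+\Big(1-\frac2W\Big)\|e\|^2-2\langle h,y-c_jz\rangle.\end{aligned}\tag{3.4}$$

*Proof.* The common denominator of $a_j$ and $b_j$ is $W+6-t_{j+1}^2\in(W+5,W+6]$. The numerator of $a_j$ lies in $[W-1,W+1]$, and that of $b_j$ equals $t_j-\delta c_j\in[-2,2]$. Since $W\ge6$, the first assertion follows.

Direct calculation gives

$$La_j-t_{j+1}b_j=1,\qquad Wb_j-t_{j+1}a_j=-c_j,$$

and

$$1-(a_j-c_jb_j)=\frac{6-t_j^2-\delta c_j^2}{W+6-t_{j+1}^2}\ge\frac4{W+6}\ge\frac2W.$$

Expanding the quadratic form with the first two identities, we get

$$Q_{j+1}(y-a_je,z-b_je)=Q_j(y,z)-2c_j\langle y,z\rangle-2\langle e,y-c_jz\rangle+(a_j-c_jb_j)\|e\|^2.$$

Since $e-h=r-c_jz$, the hypothesis on $r$ yields

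$$\begin{aligned}2\langle e-h,y-c_jz\rangle&=2\langle r,y\rangle-2c_j\langle r,z\rangle+2c_j^2\|z\|^2-2c_j\langle y,z\rangle\\&\ge\|e-h\|^2+c_j^2\|z\|^2-2c_j\langle y,z\rangle.\end{aligned}$$

Combining the last three displays proves (3.4). □

For $p\in\Omega$ and $\xi\in H\times H$, write

$$\Delta_p(\xi)=|\xi-(p,0)|^2-|\Phi\xi-(p,0)|^2.$$

**Lemma 3.6.** *The mapping $\Phi$ is nonexpansive, and $F(\Phi)=\Omega\times\{0\}$. For $p\in\Omega$, the cycle (3.2) started at $\xi$ satisfies*

$$\sum_j\Big(c_j^2\|z_j\|^2+\frac2W\|e_j\|^2\Big)\le\Delta_p(\xi).\tag{3.5}$$

*Proof.* Let primes denote a second cycle, started at $\xi'$. Apply Lemma 3.5 with

$$y=y_j-y_j',\qquad z=z_j-z_j',\qquad e=e_j-e_j',\qquad h=0.$$

Here $r=(I-U_j)y_j-(I-U_j)y_j'$, so the hypothesis follows from (2.1). Summation over $j$ gives

$$|\Phi\xi-\Phi\xi'|^2\le|\xi-\xi'|^2-\sum_j\Big(c_j^2\|z_j-z_j'\|^2+\frac2W\|e_j-e_j'\|^2\Big).$$

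Thus $\Phi$ is nonexpansive. The cycle started at $(p,0)$ is constant and has $e_j'=0$. Hence $(p,0)\in F(\Phi)$ and (3.5) holds.

Conversely, if $\Phi\xi=\xi$, then (3.5) forces $z_j=e_j=0$ for every $j<m$. It follows that $y_j=y_0=U_jy_0$ for these $j$, so $\xi\in\Omega\times\{0\}$. □

Within a cycle, $S$ and $T$ are evaluated at different points. The next lemma bounds both residuals at one point without losing the leading constant.

**Lemma 3.7.** *Let $\xi=(y_0,z_0)$, $\rho=|\xi-\Phi\xi|$ and $p\in\Omega$. Then $\|y_0-Ry_0\|\le35mW\rho$, and for $0\le j<m$,*

$$\|y_0-U_jy_0\|\le|c_j|\sqrt{\frac{\Delta_p(\xi)}{m\theta(1-\theta)}}+35mW\rho.\tag{3.6}$$

*Proof.* We compare the cycle with a suitable constant pair. Put

$$\hat y=\frac1m\sum_j(y_j-c_jz_j),$$

and let $\bar y$ be the fixed point of the strict contraction $y\mapsto(\hat y+WRy)/(1+W)$. Set

$$h=\bar y-R\bar y,\qquad\bar z=T\bar y-S\bar y,\qquad\bar\xi=(\bar y,\bar z).$$

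Then $\hat y-\bar y=Wh$. By (3.2) and (3.3),

$$e_j-h+c_j(z_j-\bar z)=(I-U_j)y_j-(I-U_j)\bar y.$$

So Lemma 3.5 applies with $y=y_j-\bar y$, $z=z_j-\bar z$, $e=e_j$ and this $h$. By (3.1),

$$\sum_j\big(y_j-\bar y-c_j(z_j-\bar z)\big)=m(\hat y-\bar y)=mWh.$$

Also $\|e_j-h\|^2\ge(1-1/W)\|e_j\|^2-W\|h\|^2$. Summing (3.4), we therefore obtain

$$\begin{aligned}G^2&:=\frac1W\sum_j\|e_j\|^2+mW\|h\|^2+\sum_jc_j^2\|z_j-\bar z\|^2\\&\le|\xi-\bar\xi|^2-|\Phi\xi-\bar\xi|^2\le2\rho\,|\xi-\bar\xi|.\end{aligned}\tag{3.7}$$

Next we bound $|\xi-\bar\xi|$ in terms of $G$. Let $M=\sqrt{mW}\ge\sqrt{12}$. The definition of $G$ gives $\sum_j\|e_j\|\le MG$ and $\|h\|\le G/M$. By the bounds on $a_j$ and $b_j$,

$$\|y_j-y_0\|\le MG,\qquad\|z_j-z_0\|\le\frac{2MG}W .$$

Since $\hat y-y_0=\frac1m\sum_j\big(y_j-y_0-c_j(z_j-z_0)\big)$, it follows that

$$\|y_0-\bar y\|\le\|y_0-\hat y\|+W\|h\|\le\Big(1+\frac2W+\frac1m\Big)MG\le2MG.$$

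By (3.1), some $j$ satisfies $\|z_j-\bar z\|\le\sqrt2\,G$. Hence

$$\sqrt W\,\|z_0-\bar z\|\le\Big(\frac2{\sqrt W}+\sqrt{\frac2m}\Big)MG\le2MG.$$

As $L\le2$, these estimates give $|\xi-\bar\xi|\le\sqrt{12}\,MG$. Substituting in (3.7) yields

$$G\le7M\rho.\tag{3.8}$$

Minkowski's inequality and (3.5) give

$$\sqrt{m\theta(1-\theta)}\,\|\bar z\|\le\Big(\sum_jc_j^2\|z_j\|^2\Big)^{1/2}+G\le\sqrt{\Delta_p(\xi)}+G.$$

Using (3.3) at $\bar y$, together with (3.1), we conclude that

$$\begin{aligned}\|y_0-U_jy_0\|&\le|c_j|\|\bar z\|+\|h\|+2\|y_0-\bar y\|\\&\le|c_j|\sqrt{\frac{\Delta_p(\xi)}{m\theta(1-\theta)}}+\Big(\sqrt2+\frac1M+4M\Big)G.\end{aligned}$$

By (3.8), the last term is at most $5MG\le35mW\rho$. In the same way,

$$\|y_0-Ry_0\|\le\|h\|+2\|y_0-\bar y\|\le35mW\rho.\qquad\square$$

**Theorem 3.8.** *Under Assumptions 3.1 and 3.2, the sequence $\{x_n\}$ of Algorithm 3.3 converges strongly to $P_\Omega u$. Put*

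$$E_n=\frac{600\,mD}{\delta n}+\frac2n\sum_{k<n}k\eta_k.$$

*Then, for every $n\ge1$, we have $\|x_n-Rx_n\|\le E_n$ and*

$$\begin{aligned}\|x_n-Sx_n\|&\le D\sqrt{\frac{(1+\delta)\,\theta}{(1-\theta)\,mn}}+E_n,\\ \|x_n-Tx_n\|&\le D\sqrt{\frac{(1+\delta)(1-\theta)}{\theta\,mn}}+E_n.\end{aligned}\tag{3.9}$$

*If moreover $\eta_n=o(n^{-3/2})$, then both residuals in (3.9) are $o(n^{-1/2})$ for each fixed problem.*

*Proof.* Let $p=P_\Omega u$, and let $\xi_n=(\tilde x_n,\tilde v_n)$ be the Halpern sequence of $\Phi$ with $\xi_1=(u,0)$. By Lemma 3.6, the projection of $\xi_1$ onto $F(\Phi)$ is $(p,0)$. Theorem 1.1 gives $\xi_n\to(p,0)$.

Step 1 ensures that $|\Phi(w_n,v_n)-\Phi(x_n,v_n)|\le\sqrt L\,\eta_n$. By Lemma 2.2(iii),

$$\|x_n-\tilde x_n\|\le\frac{|(x_n,v_n)-\xi_n|}{\sqrt L}\le\frac1n\sum_{k<n}k\eta_k.\tag{3.10}$$

Hence $x_n\to p$.

Since $|\xi_1-(p,0)|\le\sqrt L\,D$, Lemma 2.2(ii) gives

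$$\rho_n:=|\xi_n-\Phi\xi_n|\le\frac{2\sqrt2\,D}n,\qquad\Delta_p(\xi_n)\le\frac{(1+\delta)D^2}n.$$

In particular, $35mW\rho_n\le600mD/(\delta n)$. Apply Lemma 3.7 at $\xi_n$, recalling that $|c_j|=\theta$ when $U_j=S$ and $|c_j|=1-\theta$ when $U_j=T$. The mappings $I-S$, $I-T$ and $I-R$ are $2$-Lipschitz, so (3.10) transfers the estimates from $\tilde x_n$ to $x_n$. This proves the stated bounds.

Finally, $\Delta_p(\xi_n)\le2\rho_n|\xi_n-(p,0)|=o(1/n)$. If $\eta_n=o(n^{-3/2})$, then also $E_n=o(n^{-1/2})$. The last assertion follows from (3.6) and (3.10). □

**Corollary 3.9.** *Let Assumption 3.1 hold and let $\varepsilon_S,\varepsilon_T\in(0,D]$. Put*

$$\Lambda=\frac{\max\{\varepsilon_S,\varepsilon_T\}}{\min\{\varepsilon_S,\varepsilon_T\}},\qquad\delta=7\Big(\frac{\Lambda^2\max\{\varepsilon_S,\varepsilon_T\}}D\Big)^{1/4}.$$

(i) *Suppose $\delta<1$. Then Algorithm 3.3, with parameters depending only on $D,\varepsilon_S,\varepsilon_T$, produces an $(\varepsilon_S,\varepsilon_T)$-solution using at most*

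$$\Big(\frac{1+\delta}{1-\delta}\Big)^3K_S\ \text{ evaluations of }S\quad\text{and}\quad\Big(\frac{1+\delta}{1-\delta}\Big)^3K_T\ \text{ evaluations of }T.$$

(ii) *Without any restriction on $\delta$, such a solution can be computed with at most $CK_S$ evaluations of $S$ and $CK_T$ evaluations of $T$, where $C$ is an absolute constant.*

*Proof.* (i) Let $K=D^2/(\varepsilon_S\varepsilon_T)$ and $\theta_*=\varepsilon_S/(\varepsilon_S+\varepsilon_T)$. Then $K_S=(1-\theta_*)K$ and $K_T=\theta_*K$. Take the given $\delta$, take $\eta_n=0$, and put

$$m=\Big\lceil\frac\Lambda\delta\Big\rceil,\qquad n=\Big\lceil\frac{(1+\delta)^2K}{(1-\delta)^3m}\Big\rceil.$$

Let $q$ be an integer nearest to $m\theta_*$. Then $|\theta-\theta_*|\le\delta/(2\Lambda)$, while $\theta_*$ and $1-\theta_*$ are at least $1/(2\Lambda)$. Thus

$$\frac\theta{\theta_*},\ \frac{1-\theta}{1-\theta_*}\in[1-\delta,1+\delta].\tag{3.11}$$

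In particular, $0<q<m$.

By (3.11), the leading terms in (3.9) are at most $(1-\delta)\varepsilon_S$ and $(1-\delta)\varepsilon_T$. Since $n\ge K/m$, $m\le2\Lambda/\delta$ and $7^4>2400$,

$$E_n\le\frac{600m^2D}{\delta K}\le\frac{2400\Lambda^2\varepsilon_S\varepsilon_T}{\delta^3D}\le\delta\min\{\varepsilon_S,\varepsilon_T\}.$$

So $x_n$ is an $(\varepsilon_S,\varepsilon_T)$-solution. Its costs are $(1-\theta)m(n-1)$ and $\theta m(n-1)$, and (3.11) gives the stated bounds.

(ii) We use an inner loop, in the spirit of Lan's gradient sliding [11]. The proof of Theorem 3.8 uses only that the two mappings are nonexpansive and have a common fixed point. By symmetry, we may therefore assume $\varepsilon_S\le\varepsilon_T$.

Let $k=\lceil\varepsilon_T/\varepsilon_S\rceil$, and let $S'x$ be term number $k+1$ of the Halpern sequence of $S$ started at $x$. By induction, $S'$ is nonexpansive and fixes every point of $F(S)$. One evaluation of $S'$ costs $k$ evaluations of $S$. By Lemma 2.2(i),

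$$\|S'x-SS'x\|\le\frac2k\|x-S'x\|.$$

Apply Theorem 3.8 to $S'$ and $T$ with $m=2$, $q=1$, $\delta=1$ and $\eta_n=0$. For a prescribed $n=O(D^2/\varepsilon_T^2)$, both residuals at $x_n$ are at most $\varepsilon_T/3$. Then $y=S'x_n$ satisfies $\|y-Sy\|\le\varepsilon_S$ and

$$\|y-Ty\|\le\|x_n-Tx_n\|+2\|x_n-y\|\le\varepsilon_T.$$

The costs are $kn=O(K_S)$ and $n-1=O(K_T)$. □

We now turn to lower bounds, taking $H=\ell^2$ and $u=0$. A *method with $N$ calls* to an operator generates points $X_1,\dots,X_{N+1}$. Each $X_j$ is a measurable function of a random seed and of the values of that operator at $X_1,\dots,X_{j-1}$. The method may use $\alpha$, $D$, the tolerances, and complete knowledge of any operator declared known. It *succeeds* if $X_{N+1}$ is an $(\varepsilon_S,\varepsilon_T)$-solution.

The proof uses a hidden chain of coordinates, as in [15, 16], with a threshold to handle randomization, as in [21]. The additional ingredient is a coupling between the end of the chain and a coordinate constrained by the other operator.

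**Theorem 3.10.** *Let $\alpha,D,\varepsilon_S,\varepsilon_T>0$ and $\kappa\in(0,1)$. Consider a method of one of the following kinds:*

(a) *it knows $A$ and $B$, and makes $N<K_S-1$ calls to $S$;*

(b) *it knows $S$ and $B$, and makes $N<K_T-1$ calls to $A$;*

(c) *it knows $B$, and makes $N<K_S+K_T-1$ calls to the pair $x\mapsto(Sx,Ax)$.*

*Then there is a problem in $\ell^2$ satisfying Assumption 3.1, with $u=0$ and $B=0$, on which the method succeeds with probability less than $\kappa$.*

*Proof.* When $B=0$, every nonexpansive $T$ arises from $A=(I-T)/(2\alpha)$, which is $\alpha$-ism by (2.1). A call to $A$ is then equivalent to a call to $T$. Hence (b) follows from (a) by interchanging the two mappings.

Let $K=K_S$ in case (a), and $K=K_S+K_T=D^2/(\varepsilon_S\varepsilon_T)$ in case (c). Choose $\nu>0$ with

$$\frac{D^2}K<\nu^2<\frac{D^2}{N+1}.\tag{3.12}$$

Choose $\gamma>0$ so small that the numbers $p_i=\nu+(N+2-i)\gamma$ satisfy $\sum_{i=1}^{N+1}p_i^2\le D^2$. Put $\psi(t)=\max\{t-\gamma,0\}$.

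*The operators.* Let $f_0$ be the first standard basis vector. Further distinct basis vectors $f_1,\dots,f_{N+1}$ will be chosen below. Write $x^{(i)}=\langle x,f_i\rangle$, and for $k\in\mathbb R$ define

$$V_kx=p_1f_1+\sum_{i=1}^N\psi(x^{(i)})f_{i+1}+\frac{(k^2-1)x^{(0)}+2k\big(\psi(x^{(N+1)})-\nu\big)}{k^2+1}\,f_0.$$

The function $\psi$ is $1$-Lipschitz and $(k^2-1)^2+(2k)^2=(k^2+1)^2$. Thus $V_k$ is nonexpansive. Moreover, $\psi(p_i)=p_{i+1}$ for $i\le N$ and $\psi(p_{N+1})=\nu$. Hence every $V_k$ fixes $p=\sum_{i=1}^{N+1}p_if_i$. Take

$$S=V_{\nu/\varepsilon_S},\qquad Tx=\begin{cases}x-2x^{(0)}f_0&\text{in case (a)},\\ V_{-\nu/\varepsilon_T}\,x&\text{in case (c)}.\end{cases}$$

In both cases $p\in\Omega$ and $\|p\|\le D$. In case (a), the known operators do not depend on $f_1,\dots,f_{N+1}$.

*No point with $x^{(N+1)}\le\gamma$ is an $(\varepsilon_S,\varepsilon_T)$-solution.* For such a point,

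$$\langle x-V_kx,f_0\rangle=\frac{2(x^{(0)}+k\nu)}{k^2+1}.$$

Therefore $\|x-Sx\|\le\varepsilon_S$ implies

$$2x^{(0)}\le\varepsilon_S-\frac{\nu^2}{\varepsilon_S}.$$

In case (a), $\|x-Tx\|\le\varepsilon_T$ implies $2x^{(0)}\ge-\varepsilon_T$. Together these give $\nu^2\le\varepsilon_S(\varepsilon_S+\varepsilon_T)$. In case (c), it implies $2x^{(0)}\ge\nu^2/\varepsilon_T-\varepsilon_T$, which gives $\nu^2\le\varepsilon_S\varepsilon_T$. Either conclusion contradicts (3.12).

*Choice of the basis vectors.* For $1\le j\le N$, let $V_{k,j}$ be obtained from $V_k$ by replacing $\psi(x^{(i)})$ with $0$ for all $i\ge j$. This mapping involves only $f_0,\dots,f_j$. We simulate the method, answering its $j$th call with $V_{k,j}$ in place of $V_k$.

Once $f_0,\dots,f_{j-1}$ are fixed, the simulated random points $\tilde X_1,\dots,\tilde X_j$ are defined. The coordinates of each vector in $\ell^2$ tend to zero. By dominated convergence, there is an unused basis vector $f_j$ with

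$$\mathbb P\Big(\max_{l\le j}\langle\tilde X_l,f_j\rangle>\gamma\Big)<\frac\kappa{N+1}.$$

Make this choice successively for $j=1,\dots,N+1$. With probability greater than $1-\kappa$, we then have $\tilde X_j^{(i)}\le\gamma$ whenever $j\le i\le N+1$.

On this event, $V_k\tilde X_j=V_{k,j}\tilde X_j$ for all $j\le N$. By induction, the true run agrees with the simulation. Its output satisfies $X_{N+1}^{(N+1)}\le\gamma$, so the method fails. □

**Remark 3.11.** Corollary 3.9(i) and Theorem 3.10 identify both leading constants whenever $\Lambda^2\max\{\varepsilon_S,\varepsilon_T\}/D\to0$. For more unbalanced tolerances, we obtain optimality only up to an absolute factor. The constant $600$ has not been optimized, and the factor two in Remark 1.2 is an asymptotic worst-case gain.

## 4. Applications and comparison

### 4.1. Variational inequality problems

Let $C\subset H$ be nonempty, closed and convex, and let $A:H\to H$ be $\alpha$-ism. Consider the problem

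$$\text{find }x\in C\ \text{ with }\ \langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C.\tag{4.1}$$

Taking $B$ to be the normal cone of $C$ gives $T=P_C(I-2\alpha A)$. Theorem 3.8 then specializes as follows.

**Theorem 4.1.** *Suppose that some solution of (4.1) is fixed by $S$ and lies within distance $D$ of $u$. Under Assumption 3.2, Algorithm 3.3 converges strongly to the nearest such solution and satisfies (3.9).*

### 4.2. Convex minimization and image restoration problems

Let $\varphi:H\to\mathbb R$ be convex with a $(1/\alpha)$-Lipschitz gradient, and let $g$ be proper, convex and lower semicontinuous. Then $A=\nabla\varphi$ is $\alpha$-ism and $B=\partial g$ is maximal monotone [2].

**Theorem 4.2.** *Suppose that $\Omega=F(S)\cap\operatorname{argmin}(\varphi+g)$ is nonempty, that Assumption 3.2 holds, and that $\sum n\eta_n<\infty$. Then Algorithm 3.3 satisfies $x_n\to P_\Omega u$ and*

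$$\|x_n-Sx_n\|=o(n^{-1/2}),\qquad(\varphi+g)(Tx_n)-\min(\varphi+g)=o(n^{-1}).$$

*Proof.* Here $E_n=O(1/n)$, so the proof of Theorem 3.8 gives the convergence and the first rate. Let $p=P_\Omega u$ and $y=Tx$. The descent lemma and convexity give

$$\begin{aligned}\varphi(y)&\le\varphi(p)+\langle\nabla\varphi(x),y-p\rangle+\frac{\|x-y\|^2}{2\alpha},\\ g(y)&\le g(p)+\Big\langle\frac{x-y}{2\alpha}-\nabla\varphi(x),\,y-p\Big\rangle.\end{aligned}$$

Add these inequalities and use $\langle x-Sx,x-p\rangle\ge0$. We obtain

$$(\varphi+g)(y)-(\varphi+g)(p)\le\frac{\langle x-Tx,x-p\rangle}{2\alpha}\le\frac{\langle x-Rx,x-p\rangle}{2\alpha\theta}.$$

At $x=x_n$, the right side is at most $E_n\|x_n-p\|/(2\alpha\theta)=o(1/n)$. □

The restoration model of [1] has $\varphi(x)=\frac12\|\mathcal Mx-b\|^2$, with a nonzero blur matrix $\mathcal M$, and $g$ a nonnegative multiple of the $\ell_1$ norm. Theorem 4.2 applies with $\alpha=\|\mathcal M\|^{-2}$, provided that $S$ fixes a minimizer. The lower bounds concern the full class of Assumption 3.1, and optimality for this particular model is not claimed.

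### 4.3. The worst-case order of scheme (1.2)

Our estimates also determine the order of the original scheme for a natural family of parameters.

**Theorem 4.3.** *In (1.2), let $H=\ell^2$, $x_0=x_1=u=0$, and*

$$\lambda_n=\lambda\in(0,2\alpha),\qquad\tau_n=\frac1{n+1},\qquad\mu_n=\mu(1-\tau_n),\quad\mu\in(0,1].$$

*Let $\gamma_n,s_n\in[0,1]$, and let a fixed rule choose $\alpha_n\ge0$ from the iterates so that $\alpha_n\|x_n-x_{n-1}\|\le\eta_n$. Suppose that $\sum n(\eta_n+\gamma_n+s_n)<\infty$. Then, for $D>0$,*

$$\frac D{\sqrt{2n}}\le\sup\,\max\{\|x_n-Sx_n\|,\|x_n-Tx_n\|\}\le\frac{C'}{\sqrt n}.$$

*The supremum is over all problems satisfying Assumption 3.1, and $C'$ depends only on $D$, $\alpha$ and the parameters.*

*Proof.* Computing $x_n$ uses $n-1$ calls to $S$. Theorem 3.10(a), with $\varepsilon_S=\varepsilon_T<D/\sqrt{2n}$, gives the lower bound.

For the upper bound, let $p=P_\Omega u$. Induction gives $\|w_n-p\|\le D':=D+\sum_k\eta_k$, and hence

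$$\|y_n-T_\lambda^2w_n\|\le2D'(\gamma_n+s_n).$$

By Lemma 2.2(iii), $x_n$ lies within $O(1/n)$ of the Halpern sequence of $\Psi=(1-\mu)I+\mu ST_\lambda^2$, uniformly over the problems. For every $x$, Lemma 2.1(i) and nonexpansiveness give

$$\mu\Big(1-\frac\lambda{2\alpha}\Big)\|x-T_\lambda x\|^2\le\|x-p\|^2-\|\Psi x-p\|^2$$

and

$$\|x-Sx\|\le\frac1\mu\|x-\Psi x\|+2\|x-T_\lambda x\|.$$

Lemmas 2.2(ii) and 2.1(ii) complete the proof. □

The lower bound in this proof does not use the parameter restrictions. Thus no choice of inertia in (1.2) can improve the worst-case order $n^{-1/2}$.
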